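# Learning Sparse Deep Generative Models without Anchors via Small Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sparse deep generative model, each observed feature is an unknown nonlinear function of a few latent factors, plus noise. The standard theory for this model assumes anchor features, which depend on a single factor. We show that in high dimensions anchors can be constructed from the data. Suppose that every factor affects many more features than it shares with any one other factor, and that the decoder is Lipschitz with main effects that distinguish the values of each factor. Suppose also that the factors satisfy a concentration inequality and a pairwise density bound, and that the noise is sub-Gaussian and weakly correlated. Then a polynomial-time algorithm finds the number of factors exactly and recovers every factor, up to a monotone transformation, with small average error. The sample size is logarithmic in the number of features and polynomial in the sparsity and the inverse accuracy. The decoder need not be additive or monotone, the likelihood is unknown, and the factors may be correlated. Under a further faithfulness condition we recover the sparsity pattern exactly, in polynomial time for fixed sparsity. A lower bound shows that an error polynomial in the overlap is unavoidable.

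## 1 Introduction

Tables of gene expression, word counts and movie ratings have many columns that respond to a smaller number of unobserved factors. A deep generative model (DGM) lets this response be an arbitrary nonlinear function (Kingma and Welling, 2014). Without further structure, the data do not determine the factors (Locatello et al., 2019).

Moran et al. (2022) proposed the sparse DGM, in which a mask restricts each feature to a few parent factors. Their identifiability analysis assumes two anchor features per factor, that is, features with no other parent. They motivate this assumption by the tendency of sparse masks to contain anchors, and they leave estimation guarantees open.

However, a mask can be very sparse and have no anchors. If there are $K$ factors, a typical feature has $\log^2K$ parents, and there are polynomially many features, then a random mask has none.

In this paper, we show that such models can still be learned, and efficiently. We replace anchors by a condition on overlaps: each factor has many more children than it shares with any one other factor. When we average the children of a factor, their other parents wash out, however the decoder combines them. The average is then nearly an anchor. The main work is to find the right averages when the mask is unknown and the factors are correlated.

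Our results assume small overlaps, a Lipschitz decoder with informative main effects, concentrated and pairwise nondegenerate factors, and weakly correlated sub-Gaussian noise (A1–A4 below). The contributions are:

- We give a polynomial-time algorithm that finds the number of factors and builds approximate anchors for each one. These anchors are linear functions of the data (Theorem 1).
- We recover all factors, up to monotone transformations and average error $\varepsilon$. The sample size is logarithmic in the number of features, so it can be far below the number of factors (Theorem 2).
- If the noise is conditionally centered and every parent matters, we recover the mask exactly and the decoder approximately. The cost is polynomial for fixed sparsity (Theorem 3).
- We show that the polynomial relation between overlap and accuracy cannot be removed (Proposition 1).

**Related Work.** Anchors underlie provable methods for topic models (Arora et al., 2013) and linear factor models (Bing et al., 2020). For nonlinear models, Moran and Krishnan (2026) strengthen the result of Moran et al. (2022). They identify the factor distribution and the mask under Gaussian or negative binomial noise, given two proportional monotone anchors per factor. Kim and Zhou (2026) recover the mask from logarithmically many samples. They need one anchor per factor, and they need every pair of features with a common parent to be more dependent than every pair without one. We need neither condition, and we also recover the values of the factors. These anchor theorems apply with few features per factor, where ours do not.

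Without anchors, sparse linear models can be learned under expansion or randomness conditions (Anandkumar et al., 2012; Spielman et al., 2012; Rohe and Zeng, 2023). Our overlap condition is a relative of the expansion condition. Efficient algorithms also exist for threshold and noisy-or networks with random weights (Arora et al., 2014a, 2017), where the nonlinearity is known. Jacobian sparsity gives identifiability for general nonlinear decoders (Zheng et al., 2022, 2026; Matthes et al., 2025), but these are population results without efficient algorithms. To our knowledge, ours is the first polynomial-time guarantee for an unknown non-additive decoder and correlated factors that uses neither anchors nor auxiliary data.

Finally, the proofs adapt several known ideas. Averaging away idiosyncratic variation is the basis of linear approximate factor models (Chamberlain and Rothschild, 1983). Our main effects are the partial dependence functions of Friedman (2001). Clustering inside correlation neighborhoods is used in dictionary learning (Arora et al., 2014b), and regressing each vector on the others is used in subspace clustering (Elhamifar and Vidal, 2013). Lemma 2 uses the disjoint-family argument from the sunflower lemma (Erdős and Rado, 1960).

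## 2 The Sparse DGM and Synthetic Anchors

We observe $N$ independent copies $\mathbf x_1,\dots,\mathbf x_N$ of a vector $\mathbf x\in\mathbb R^G$. It is generated from factors $\mathbf z\in\mathbb R^K$ by

$$x_j=f_j(\mathbf z)+e_j,\qquad j=1,\dots,G,$$

where $f_j$ depends only on the factors in a *parent set* $S_j$. The parent sets form the mask. The *children* of factor $k$ are $\mathcal C_k=\{j:k\in S_j\}$, and $d_k=|\mathcal C_k|$. We do not know $K$, the mask, the decoder $f$, or the laws of $\mathbf z$ and $\mathbf e$. Moran et al. (2022) take $\mathbf z$ and $\mathbf e$ Gaussian and $f$ a masked neural network.

**Main effects.** The main effect of factor $k$ on feature $j$ is

$$m_{jk}(t)=\mathbb E\,f_j(t,\mathbf z_{-k}).$$

Here the $k$th argument is set to $t$ and the other factors keep their joint marginal law. This function is constant if $k\notin S_j$. We also write $m_{jk}$ for the random variable $m_{jk}(z_k)$.

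**Notation.** For random variables, $\langle\cdot,\cdot\rangle$ is the covariance and $\|\cdot\|$ is the standard deviation. A subscript $N$ denotes the sample version. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. The distribution function of $z_k$ is $F_k$.

### 2.1 Estimation

The algorithm uses a bound $\Delta$ on the overlaps, and tuning parameters $\theta,\sigma,h,\xi,R$ that are set in Appendix A.1. It has two subroutines.

**Denoising a set $A$ of features.** For each $j\in A$, let $y_j=\mathbf a^\top\mathbf x$, where $\mathbf a$ solves the convex program

$$\min_{\mathbf a\in\mathbb R^A}\|x_j-\mathbf a^\top\mathbf x\|_N^2\quad\text{subject to}\quad|\mathbf a|_1\le R,\quad|\mathbf a|^2\le R^2\xi/\Delta\tag{1}$$

to additive accuracy $\xi$. *Retain* $j$ if $\|y_j\|_N\ge2\sigma$. The second constraint means that the fit can only reproduce variation shared by many features of $A$.

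**Linking two statistics $y,y'$.** Plot the $N$ sample values of $(y,y')$ on a square grid of mesh $h$. Call a cell *heavy* if it holds at least $h^3N$ points. The statistics are *linked* if at most $h^{-3/2}$ cells are heavy. This tests whether the scatter plot is a curve.

> **Algorithm 1: Synthetic anchors**
>
> 1. *Build anchors.* For each feature $j_0$, called the seed:
>    - Denoise $A_{j_0}=\{j:|\langle x_j,x_{j_0}\rangle_N|\ge\theta\}$.
>    - For each retained $j$, let $Q$ be the set of retained features whose fits are linked to $y_j$. Accept $Q$ if $|Q|\ge\Delta\xi^{-3}$ and at least a fraction $1-2\xi$ of the pairs in $Q\times Q$ have linked fits.
>    - For each accepted $Q$, record $v=|Q|^{-1}\sum_{j\in Q}\operatorname{sign}(\langle x_j,x_{j_0}\rangle_N)\,x_j$.
> 2. *Count factors.* Split the recorded statistics into connected components under linking. Let $B_k$ be the set of seeds that contributed to component $k$.
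> 3. *Assign features.* Denoise $B_k$ and call the fits $y_{jk}$. Let $\widehat{\mathcal C}_k$ be the set of retained features whose fits are linked to one fixed member of component $k$.
> 4. *Score data points.* The vectors $(y_{jk}(\mathbf x_i))_{j\in\widehat{\mathcal C}_k}$ lie near a curve. Estimate the quantile $\widehat u_{ik}$ of each data point along it (Appendix A.4).

### 2.2 Synthetic example

Let $\mathbf z$ be centered Gaussian with covariance $C_{kl}=0.9^{|k-l|}$. For each pair $k<l$, take one feature $\tanh((z_k+z_l)/\sqrt2)$ with independent standard Gaussian noise. The learner is not told which pair a feature belongs to.

There are no anchors, and correlations are misleading. The features with parents $\{1,100\}$ and $\{2,101\}$ share no factor, yet they are more correlated than those with parents $\{1,100\}$ and $\{1,200\}$.

However, each factor has $K-1$ children and shares just one with any other factor. For large $K$, the average of the children of factor $k$ is close to $m(z_k)$, where $m(t)=\mathbb E\tanh((t+Z)/\sqrt2)$ and $Z\sim\mathcal N(0,1)$. The theorems below apply once $K$ is large enough.

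## 3 Identifiability and Recovery without Anchors

We make four assumptions. They involve integers $s,\Delta\ge1$ and reals $\kappa,b\ge1$ and $\tau\in(0,1]$.

**A1. (Mask)** Every feature has at most $s$ parents, and $|\mathcal C_k\cap\mathcal C_l|\le\Delta$ for all $k\ne l$.

**A2. (Factors)**

(i) Every 1-Lipschitz $g:\mathbb R^K\to\mathbb R$ satisfies $\mathbb E\exp\{(g(\mathbf z)-\mathbb Eg(\mathbf z))^2/\kappa^2\}\le2$.

(ii) Let $I_k(\beta)=[F_k^{-1}(\beta),F_k^{-1}(1-\beta)]$. For all $\beta\in(0,1/4]$, each $z_k$ has a density that is at least $\beta^b$ on $I_k(\beta)$. Each pair $(z_k,z_l)$ with $k\ne l$ has a density that is at least $\beta^b$ on $I_k(\beta)\times I_l(\beta)$.

Part (i) holds for any Lipschitz image of a Gaussian vector. For $\mathcal N(0,C)$ with unit variances and correlations at most $\rho<1$ in absolute value, A2 holds with $\kappa=2\|C\|_{\rm op}^{1/2}$ and $b=2+2/(1-\rho)$. The matrix $C$ may be singular.

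**A3. (Decoder)** Each $f_j$ is 1-Lipschitz. For all $k$ and all $t,t'\in\mathbb R$,

$$\frac1{d_k}\sum_{j\in\mathcal C_k}\big(m_{jk}(t)-m_{jk}(t')\big)^2\ge\tau^2\big(F_k(t)-F_k(t')\big)^2.$$

This asks that the main effects together distinguish the values of the factor. None of them has to be monotone, and many may vanish.

**A4. (Noise)** For all $j$ and $\mathbf a\in\mathbb R^G$, we have $\mathbb E\exp(e_j^2/\kappa^2)\le2$ and $\operatorname{Var}(\mathbf a^\top\mathbf e)\le\kappa^2\Delta|\mathbf a|^2$.

The noise may depend on $\mathbf z$. If the features are conditionally independent with means $f_j(\mathbf z)$, the second condition follows from the first. So A4 covers Gaussian features, binary ratings and bounded counts.

Fix an accuracy $\varepsilon\in(0,1]$ and put $M=\lceil10\max\{s,\kappa,1/\tau,1/\varepsilon\}\rceil$. Our size conditions are

$$\min_kd_k\ge M^c\Delta,\qquad N\ge M^c\log G.\tag{2}$$

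In each statement, $c$ is a sufficiently large constant that depends only on $b$. The algorithm is given $M$, $b$ and $\Delta$. There is no upper bound on the $d_k$, and neither the mask nor the decoder is assumed random or generic.

**Starting point.** An average of many children of one factor is close to a function of that factor alone.

**Lemma 1.** *Assume A1–A4. If $\mathbf a$ is supported on $\mathcal C_k$, $|\mathbf a|_1\le1$ and $\Delta|\mathbf a|^2\le\xi$ for some $\xi\in(0,1]$, then*

$$\Big\|\sum_ja_jx_j-\sum_ja_jm_{jk}(z_k)\Big\|\le6\kappa^2\xi^{1/4}.$$

**Roadmap.** Theorem 1 finds such averages without knowing the mask. Theorem 2 turns them into factor scores, and Theorem 3 uses the scores to recover the mask and decoder. All proofs are in Appendix A.

**Constructing anchors.**

**Theorem 1.** *Assume A1–A4 and (2). Steps 1–3 of Algorithm 1 run in time polynomial in $G$ and $N$. With probability at least $1-\exp(-N/M^c)$, they return exactly $K$ components, and after relabeling the following hold for every $k$.*

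*(a) The set $\widehat{\mathcal C}_k$ misses at most $\varepsilon d_k$ of the children of $k$ that have $\|m_{jk}\|\ge\varepsilon$.*

*(b) With at most $\varepsilon d_k$ exceptions, each $j\in\widehat{\mathcal C}_k$ is a child of $k$ with $\|y_{jk}-m_{jk}\|\le\varepsilon$ and $\|y_{jk}-m_{jk}\|_N\le\varepsilon$.*

**Proof idea:** Many features with disjoint parents cannot all correlate with one seed. So almost every feature in $A_{j_0}$ has a parent in a short list of factors. Within $A_{j_0}$, only these factors are common enough to survive averaging, and program (1) reduces most features to a single main effect. Two such main effects trace a curve if they share a factor. Otherwise they fill a two-dimensional region, even when the two factors are strongly correlated.

**Recovering the factors.** A factor can only be determined up to a monotone transformation, so we estimate it on the quantile scale.

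**Theorem 2.** *Assume A1–A4 and (2). Algorithm 1, tuned as in Appendix A.4, runs in time polynomial in $G$ and $N$. With probability at least $1-\exp(-N/M^c)$, it returns exactly $K$ columns of scores. After relabeling the columns and replacing some $\widehat u_{\cdot k}$ by $1-\widehat u_{\cdot k}$,*

$$\max_{k\le K}\ \frac1N\sum_{i=1}^N\big|\widehat u_{ik}-F_k(z_{ik})\big|\le\varepsilon.$$

The cost is polynomial in $s$, although each $f_j$ is a nonparametric function of up to $s$ variables. The algorithm finds the factors without estimating the decoder.

**Recovering the mask and decoder.** Theorem 1 does not detect a parent that acts only through interactions. To find all parents we add a faithfulness condition.

**A5.** We have $\mathbb E[\mathbf e\mid\mathbf z]=0$. Also, $\|f_j(\mathbf z)-\phi(\mathbf z_T)\|\ge\tau$ for every $j$, every function $\phi$, and every set $T$ of at most $s$ factors that does not contain $S_j$.

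**Theorem 3.** *Assume A1–A5, $\min_kd_k\ge M^c\Delta$ and $N\ge M^{cs}\log G$. There is an algorithm with running time $K^s\operatorname{poly}(G,N)$ that, with probability at least $1-\exp(-N/M^c)$, achieves the conclusion of Theorem 2 and recovers every $S_j$ exactly. It also returns functions $\widehat f_j$ with $\|\widehat f_j((F_k(z_k))_{k\in S_j})-f_j(\mathbf z)\|\le\varepsilon$. The same relabeling and reflections apply throughout.*

**Corollary 1 (Identifiability).** *Suppose two models satisfy A1–A4 and $\min_kd_k\ge M^c\Delta$ with the same parameters, and give the same law of $\mathbf x$. Then they have the same number of factors. In any coupling in which they produce the same $\mathbf x$, there are a permutation and sign changes of the factors after which $\mathbb E|F_k(z_k)-\widetilde F_k(\widetilde z_k)|\le2\varepsilon$ for all $k$. If both models satisfy A5, the permutation can be chosen so that the masks are equal.*

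**The error is unavoidable.** Under our assumptions the factors cannot in general be recovered exactly, even without noise and with the model known.

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. For every $K\ge2$, $\Delta\ge1$ and $\rho\in[0,1/2]$, some noiseless model satisfies A1–A4 with $s=2$, $\tau=1$, $b=6$, $\kappa=2\sqrt{1+(K-1)\rho}$ and $d_k=d=(K-1)\Delta$. In this model, for any estimator and the best relabeling and reflections, the error in Theorem 2 is at least $c_0\kappa\sqrt{\Delta/d}$ with probability at least $1-3Ke^{-c_0N}$.*

So $d/\Delta$ must be at least of order $\kappa^2/\varepsilon^2$. In $\kappa$ and $\varepsilon$, the first condition of (2) can be improved only in its exponent.

**Connection to the sparse VAE.** The prior of Moran et al. (2022) includes factor $k$ in each parent set independently with probability $\eta_k$. Take $G=K^2$ and condition on values $\eta_k\in[\eta,2\eta]$, where $\eta=(\log^2K)/K$. With probability tending to one, the mask has no anchors, while $s=O(\log^2K)$ and $\min_kd_k/\Delta=\Omega(K/\log^2K)$. If A2–A4 hold with fixed $b$, and $\kappa,1/\tau,1/\varepsilon$ are polylogarithmic in $K$, then polylogarithmically many data points suffice to recover all $K$ factors.

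Their prior makes the excluded weights small but nonzero. Theorems 1 and 2 allow for this: they remain true if each column of the data is perturbed arbitrarily by a vector of root mean square at most $M^{-c}$ (Appendix A.1).

## 4 Discussion

Under A1–A4, small overlaps can take the place of anchor features, and the resulting model can be learned in polynomial time.

The results have several limitations. First, the exponent $c$ is large and unoptimized. The theorems establish tractability, and we report no experiments. Second, they concern Algorithm 1, and we do not analyze gradient training of the sparse VAE. Third, they exclude strong correlation shared by all factors, for which Proposition 1 shows that recovery can be impossible. Finally, A3 excludes factors that act only through interactions. Conjectured local pseudorandom generators based on Goldreich (2000) are sparse decoders, so we expect efficient learning to need some such condition, but we do not prove this.

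## References

- Anandkumar, A., Hsu, D., Javanmard, A., and Kakade, S. (2012). Learning topic models and latent Bayesian networks under expansion constraints. arXiv:1209.5350.
- Arora, S., Ge, R., Halpern, Y., Mimno, D., Moitra, A., Sontag, D., Wu, Y., and Zhu, M. (2013). A practical algorithm for topic modeling with provable guarantees. *ICML*.
- Arora, S., Bhaskara, A., Ge, R., and Ma, T. (2014a). Provable bounds for learning some deep representations. *ICML*.
- Arora, S., Ge, R., and Moitra, A. (2014b). New algorithms for learning incoherent and overcomplete dictionaries. *COLT*.
- Arora, S., Ge, R., Ma, T., and Risteski, A. (2017). Provable learning of noisy-or networks. *STOC*.
- Bing, X., Bunea, F., Ning, Y., and Wegkamp, M. (2020). Adaptive estimation in structured factor models with applications to overlapping clustering. *Annals of Statistics*.
- Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica*.
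- Elhamifar, E. and Vidal, R. (2013). Sparse subspace clustering: Algorithm, theory, and applications. *IEEE TPAMI*.
- Erdős, P. and Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society*.
- Friedman, J. (2001). Greedy function approximation: A gradient boosting machine. *Annals of Statistics*.
- Goldreich, O. (2000). Candidate one-way functions based on expander graphs. *ECCC*.
- Kim, D. and Zhou, Q. (2026). Identification of nonlinear and dependent latent factor structure through clique search. arXiv:2609.32926.
- Kingma, D. and Welling, M. (2014). Auto-encoding variational Bayes. *ICLR*.
- Locatello, F., et al. (2019). Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*.
- Matthes, S., Han, Z., and Shen, H. (2025). Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196.
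- Moran, G. and Krishnan, A. (2026). Nonlinear multi-study sparse factor analysis. arXiv:2601.18128.
- Moran, G., Sridhar, D., Wang, Y., and Blei, D. (2022). Identifiable deep generative models via sparse decoding. *TMLR*. arXiv:2110.10804.
- Rohe, K. and Zeng, M. (2023). Vintage factor analysis with varimax performs statistical inference. *JRSS B*.
- Spielman, D., Wang, H., and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. *COLT*.
- Zheng, Y., Ng, I., and Zhang, K. (2022). On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*.
- Zheng, Y., Li, Z., Fan, S., Wilson, A., and Zhang, K. (2026). Diverse dictionary learning. arXiv:2604.17568.

## A Proofs

### A.1 Preliminaries

We regard square-integrable random variables, modulo constants, as a Hilbert space under $\langle\cdot,\cdot\rangle$. Population norms of fitted statistics are taken with their coefficients held fixed.

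**Parameters.** Fix a large integer $c_1$, depending only on $b$, and set

$$\theta=M^{-c_1},\quad\sigma=\theta^{c_1},\quad h=\sigma^{c_1},\quad\delta=h^{c_1},\quad\xi=\delta^{c_1}.$$

Also set $R=\delta^{-2}$, $\ell=1/\sigma$ and $\lambda=\Delta/\xi$. For large $c_1$, each term of the sequence $1/M,\theta,\sigma,h,\delta,\xi$ after the first is smaller than any fixed product of powers of its predecessors. All numerical inequalities below follow from this and $M\ge10$. The constant $c$ is chosen last.

Call $\mathbf a$ *diffuse* if $|\mathbf a|_1\le1$ and $|\mathbf a|^2\le1/\lambda$. A signed average of at least $\lambda$ features has diffuse coefficients. A vector $\mathbf a\in\mathbb R^A$ is feasible in (1) exactly when $\mathbf a/R$ is diffuse.

**Moments.** By A2(i), a 1-Lipschitz function of $\mathbf z$ has variance at most $\kappa^2$ and central fourth moment at most $2\kappa^4$. Each $m_{jk}$ is 1-Lipschitz, so $\|m_{jk}\|\le\kappa$. Also $\|x_j\|\le2\kappa$.

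Suppose that functions $g_j$ are 1-Lipschitz and each factor enters at most $\Delta$ of them. By Cauchy–Schwarz, $\sum_ja_jg_j$ is $\sqrt\Delta|\mathbf a|$-Lipschitz. Hence

$$\Big\|\sum_ja_jg_j(\mathbf z)\Big\|\le\kappa\sqrt\Delta\,|\mathbf a|.\tag{3}$$

**Rounding.** For $\omega\in(0,1]$, let $[z_k]$ be the nearest point to $z_k$ in the grid $\{\mathbb Ez_k+n\omega:|n|\le\lceil2\kappa^2/\omega^2\rceil\}$. The grid has at most $7\kappa^2/\omega^2$ points. Using the fourth moment outside its range,

$$\mathbb E(z_k-[z_k])^2\le\omega^2/4+2\kappa^4(2\kappa^2/\omega)^{-2}\le\omega^2.$$

Let $H_k(\omega)$ be the space of functions of $[z_k]$. Its dimension is at most $M^2/\omega^2$, and every 1-Lipschitz function of $z_k$ lies within $\omega$ of it.

**The sample event.** Let $\mathcal E$ be the event that both of the following hold.

- All sample covariances among the $x_j$ and the $m_{jk}$ are within $\xi$ of their population values.
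- For each $z_k$ and each pair $(z_k,z_l)$, the sample frequency of every interval or axis-parallel rectangle is within $\xi$ of its probability.

For the first item, apply Bernstein's inequality to products of sub-Gaussian variables. For the second, apply Hoeffding's inequality on a quantile grid of mesh $\xi/10$. Since $K\le sG$, a union bound and (2) give

$$\mathbb P(\mathcal E^c)\le(G/\xi)^{O(1)}\exp\{-\Omega(N\xi^2/\kappa^4)\}\le\exp(-N/M^c).$$

On $\mathcal E$, take any linear combination of the $x_j$ and $m_{jk}$ whose coefficients have $\ell_1$ norm $t$. Its sample and population variances differ by at most $t^2\xi$.

The proofs of Theorems 1 and 2 use nothing about the data except $\mathcal E$. The probability bound also holds with $\xi/2$ in place of $\xi$. Perturbing each data column by root mean square at most $\xi/(10M)$ then changes each covariance by at most $\xi/2$, so $\mathcal E$ still holds. This proves the robustness claim in Section 3.

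### A.2 Four lemmas

**Proof of Lemma 1.** Put $\Psi(t,\mathbf z)=\sum_ja_j\{f_j(t,\mathbf z_{-k})-m_{jk}(t)\}$. For fixed $t$ this has mean zero. It does not involve $z_k$, and by A1 every other factor enters at most $\Delta$ terms. So (3) gives $\mathbb E\Psi(t,\mathbf z)^2\le\kappa^2\xi$.

We must substitute $t=z_k$, which may depend on the other factors. The function $\Psi$ is 2-Lipschitz in $t$, and $\Psi([z_k],\mathbf z)^2$ is at most the sum of $\Psi(t,\mathbf z)^2$ over the grid. Therefore

$$\|\Psi(z_k,\mathbf z)\|\le2\omega+\sqrt7\,\kappa^2\sqrt\xi/\omega.$$

Take $\omega=\xi^{1/4}$ and add $\|\mathbf a^\top\mathbf e\|\le\kappa\sqrt\xi$. ∎

Call a set of features *$n$-covered* if all but at most $n\Delta$ of them have a parent in some set of at most $n$ factors. Subsets of an $n$-covered set are $n$-covered.

**Lemma 2.** *Let $H$ be a subspace of dimension at most $D$, where $D\ge1$, and let $\alpha\in(0,1]$. The features whose projections on $H$ have norm at least $\alpha$ form an $(M^3D^2/\alpha^2)$-covered set.*

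*Proof.* Each such feature has $|\langle x_j,v\rangle|\ge\alpha/\sqrt D$ for some $v$ in a fixed orthonormal basis of $H$. Fix $v$ and consider the features with this property. Let $n=\lceil5\kappa^2D/\alpha^2\rceil$, and repeatedly remove $n$ of them with pairwise disjoint parent sets.

Suppose this can be done $\Delta$ times. Each factor is a parent of at most $\Delta$ of the $n\Delta$ removed features. By (3) and A4, any signed sum of them has norm at most $2\kappa\Delta\sqrt n$. With suitable signs, its covariance with $v$ is at least $n\Delta\alpha/\sqrt D$. This forces $n\le4\kappa^2D/\alpha^2$, a contradiction.

So the process stops earlier. Among the remaining features, a maximal family with disjoint parent sets has fewer than $n$ members. Every other remaining feature shares a parent with this family. Thus at most $sn$ factors cover all but at most $n\Delta$ of the features. Take the union over the basis. ∎

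**Lemma 3.** *On $\mathcal E$, denoise any $\ell$-covered set $A$. There is a set $L$ of at most $\ell$ factors such that all but at most $\Delta\xi^{-2}$ features $j\in A$ have a parent $k(j)\in L$ with*

$$\|y_j-m_{j,k(j)}\|\le\delta\quad\text{and}\quad\|y_j-m_{j,k(j)}\|_N\le\delta.$$

We call these features *good*, and we call $k(j)$ the *label* of $j$. By A1, at most $\ell\Delta$ children of any factor $k$ have a label other than $k$.

*Proof.* Let $L$ be a covering set. For each covered feature choose $k(j)\in S_j\cap L$ and put $m_j=m_{j,k(j)}$. For the uncovered features put $m_j=0$. Let $\widetilde e_j=x_j-m_j$, so that $\|\widetilde e_j\|\le M$.

Given a diffuse $\mathbf a\in\mathbb R^A$, split it according to $k(j)$ and apply Lemma 1 to each part. The uncovered part has $\ell_1$ norm at most $\sqrt{\ell\Delta/\lambda}=\sqrt{\ell\xi}$. Hence

$$\|\mathbf a^\top\widetilde{\mathbf e}\|\le\nu:=2\ell M^2\xi^{1/4}.\tag{4}$$

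**Step 1: most main effects can be fitted.** We claim that fewer than $\lambda$ features lack a feasible $\mathbf a$ with $\|m_j-\mathbf a^\top\mathbf m\|\le\delta/2$. It suffices to find one feature with such an $\mathbf a$ in any set $B\subseteq A$ of size $\lambda$.

Let $p_j$ be the projection of $m_j$ on $\sum_{l\in L}H_l(\delta/4)$, a space of dimension $D'\le16\ell M^2/\delta^2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^B$ whose kernel is the kernel of $\mathbf a\mapsto\sum_{j\in B}a_jp_j$. Then $\Pi$ has rank at most $D'$ and $(I-\Pi)\mathbf p=0$. Its rows $\Pi_j$ therefore satisfy

$$\sum_{j\in B}\|m_j-\Pi_j^\top\mathbf m\|^2\le\sum_{j\in B}\|m_j-p_j\|^2\le\frac{\lambda\delta^2}{16},\qquad\sum_{j\in B}|\Pi_j|^2\le D'.$$

By Markov's inequality, some $j\in B$ has both $\|m_j-\Pi_j^\top\mathbf m\|\le\delta/2$ and $|\Pi_j|^2\le4D'/\lambda$. Then $|\Pi_j|_1\le2\sqrt{D'}\le R$, so $\Pi_j$ is feasible.

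**Step 2: most residuals cannot be fitted.** Let $H=\sum_{l\in L}H_l(\delta^5)$, of dimension $D\le\ell M^2\delta^{-10}$. For a unit vector $v$, fewer than $\lambda$ features have $|\langle\widetilde e_j,v\rangle|>\nu$. Otherwise a signed average of them would violate (4). Applying this to an orthonormal basis, all but at most $D\lambda$ of the $\widetilde e_j$ have projections on $H$ of norm at most $\nu\sqrt D$.

For feasible $\mathbf a$, the variable $\mathbf a^\top\mathbf m$ has norm at most $RM$ and lies within $R\delta^5$ of $H$. So for these $j$ and all feasible $\mathbf a$,

$$|\langle\widetilde e_j,\mathbf a^\top\mathbf x\rangle|\le MR(\nu\sqrt D+\delta^5+\nu)\le2M\delta^3.$$

**Step 3: least squares.** Take a covered $j$ that is not an exception in Step 1 or 2. This excludes at most $\ell\Delta+(D+1)\lambda\le\Delta\xi^{-2}$ features. We have

$$\|x_j-\mathbf a^\top\mathbf x\|^2=\|\widetilde e_j\|^2+2\langle\widetilde e_j,m_j\rangle-2\langle\widetilde e_j,\mathbf a^\top\mathbf x\rangle+\|m_j-\mathbf a^\top\mathbf x\|^2.$$

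The first two terms do not depend on $\mathbf a$. The sample objective differs from this one by at most $(1+R)^2\xi$. Comparing the computed solution with the vector from Step 1 gives

$$\|m_j-y_j\|^2\le(\delta/2+R\nu)^2+8M\delta^3+3(1+R)^2\xi\le\delta^2/2.$$

Passing to the sample norm adds at most $(1+R)^2\xi$. ∎

Call a statistic $y$ a *synthetic anchor for $k$* if $\|y-g(z_k)\|_N\le h^3$ for some 1-Lipschitz $g$ with $\|g(z_k)\|\ge\sigma$. On $\mathcal E$, the fit of a good retained feature is a synthetic anchor for its label, since its main effect has norm at least $2\sigma-\delta-\sqrt\xi$.

**Lemma 4.** *On $\mathcal E$, synthetic anchors $y$ for $k$ and $y'$ for $l$ are linked if and only if $k=l$.*

*Proof.* Let $g,\widetilde g$ be the corresponding functions, shifted by constants to match the sample means of $y,y'$. By Markov's inequality, all but at most $2h^4N$ data points satisfy

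$$|y-g(z_k)|\le h,\qquad|y'-\widetilde g(z_l)|\le h.\tag{5}$$

Suppose $k=l$. By A2(i) and $\mathcal E$, all but at most $2h^4N$ points have $|z_k-\mathbb Ez_k|\le h^{-1/4}$. Split this range into intervals of length at most $h$. The points from one interval that satisfy (5) fall in $O(1)$ cells, which gives $O(h^{-5/4})$ cells in all. Any other cell holds at most $4h^4N<h^3N$ points. So $y$ and $y'$ are linked.

Suppose $k\ne l$, and put $\beta_0=(\sigma/M)^4$. The range of $g$ on $I_k(\beta_0)$ is an interval of length at least $\sigma/2$. Otherwise, with $t_0$ the median of $z_k$,

$$\|g(z_k)\|^2\le\mathbb E\big(g(z_k)-g(t_0)\big)^2\le\sigma^2/4+\{2\beta_0\,\mathbb E(z_k-t_0)^4\}^{1/2}<\sigma^2.$$

The same holds for $\widetilde g$. So the product of the two ranges contains at least $(\sigma/20h)^2$ points that are $10h$ apart in the maximum norm.

Write one such point as $(g(t),\widetilde g(t'))$ with $(t,t')\in I_k(\beta_0)\times I_l(\beta_0)$. Both intervals have length at least $\sigma/2$, so this rectangle contains an $h\times h$ square that includes $(t,t')$. By A2(ii), at least $(\beta_0^bh^2-\xi-2h^4)N\ge25h^3N$ data points have $(z_k,z_l)$ in that square and satisfy (5). Their values of $(y,y')$ lie within $2h$ of the chosen point, and so in at most 25 cells. One of these cells is heavy.

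Different chosen points give different cells. So there are at least $(\sigma/20h)^2>h^{-3/2}$ heavy cells. ∎

### A.3 Proof of Theorem 1

We work on $\mathcal E$. Call a child $j$ of $k$ *strong* if $\|m_{jk}\|\ge1/M$. Integrating A3 over two independent copies of $z_k$ gives

$$d_k^{-1}\sum_{j\in\mathcal C_k}\|m_{jk}\|^2\ge\tau^2/12\ge8/M^2.$$

Since $\|m_{jk}\|\le M$, factor $k$ has at least $7d_k/M^4$ strong children.

Every feature in $A_{j_0}$ has a projection of norm at least $\theta/M$ on the span of $x_{j_0}$. By Lemma 2, $A_{j_0}$ is $\ell$-covered, so Lemma 3 applies to it.

**Step 1: every recorded statistic is a synthetic anchor.** Let $Q$ be accepted for the seed $j_0$, with recorded statistic $v$. At most a fraction $\xi$ of $Q$ is not good. Let $q_l$ be the fraction that is good with label $l$. By Lemma 4 and the acceptance rule, $\sum_lq_l^2\ge1-4\xi$. So $q_k\ge1-4\xi$ for some $k$.

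In the sum defining $v$, keep only the good features with label $k$, and replace each $x_j$ by $m_{jk}$. The result is a 1-Lipschitz function $g(z_k)$. By Lemma 1,

$$\|v-g(z_k)\|\le M^2\xi^{1/4}+4M\xi.$$

This norm and its sample version are both at most $h^3$. The choice of signs gives $\langle v,x_{j_0}\rangle\ge\theta-\xi$, so

$$\langle g(z_k),x_{j_0}\rangle\ge\theta/2.\tag{6}$$

In particular $\|g(z_k)\|\ge\theta/M\ge\sigma$, and $v$ is a synthetic anchor for $k$. We say that the seed $j_0$ *finds* $k$.

**Step 2: fewer than $\Delta\xi^{-4}$ strong children of $k$ fail to find $k$.** Let $B$ be any set of $n=\Delta\xi^{-4}$ strong children. We show that one of them finds $k$.

Let $\Gamma$ be the Gram matrix of $(m_{jk})_{j\in B}$. Let $P$ be the projection on $H_k(1/(2M))$, which has dimension at most $4M^4$. The operator $\sum_{j\in B}m_{jk}\otimes m_{jk}$ has the same Frobenius norm as $\Gamma$. By Cauchy–Schwarz for the trace inner product,

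$$\frac{3n}{4M^2}\le\sum_{j\in B}\|Pm_{jk}\|^2\le2M^2\|\Gamma\|_F.$$

The entries of $\Gamma$ are at most $\kappa^2\le M^2/100$ in absolute value. So their average absolute value is at least $M^{-10}$.

For any random variable $V$ with $\|V\|\le M$, Lemma 1 with suitable signs gives

$$n^{-1}\sum_{j\in B}|\langle x_j-m_{jk},V\rangle|\le M^3\xi^{1/4}.$$

Apply this to both terms of

$$\langle x_j,x_{j'}\rangle-\Gamma_{jj'}=\langle x_j-m_{jk},x_{j'}\rangle+\langle m_{jk},x_{j'}-m_{j'k}\rangle.$$

The average of $|\langle x_j,x_{j'}\rangle_N|$ over $B\times B$ is then at least $M^{-10}-2M^3\xi^{1/4}-\xi\ge2\theta$. Each term is at most $M^2$. Hence some $j_0\in B$ has

$$|A_{j_0}\cap B|\ge\theta n/M^2\ge2\Delta\xi^{-3}.$$

All but at most $\Delta\xi^{-2}+\ell\Delta$ members of $A_{j_0}\cap B$ are good with label $k$. They are retained because they are strong. By Lemma 4, the set $Q$ formed from one of them consists of all good retained features with label $k$, together with at most $\Delta\xi^{-2}$ others. So $|Q|\ge\Delta\xi^{-3}$, and at least a fraction $(1-\xi)^2$ of its pairs are linked. Thus $Q$ is accepted and $j_0$ finds $k$.

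**Step 3: the components and the sets $\widehat{\mathcal C}_k$.** By (2), every factor has at least $\Delta\xi^{-4}$ strong children, so every factor is found. By Lemma 4, the components correspond one-to-one to the factors, and $B_k$ is the set of seeds that find $k$.

By (6), each feature in $B_k$ has a projection of norm at least $\theta/M$ on $H_k(\theta/M)$. Lemma 2 shows that $B_k$ is $(M^{13}\theta^{-6})$-covered, and so $\ell$-covered. Apply Lemma 3 to $B_k$.

By Lemma 4, the good members of $\widehat{\mathcal C}_k$ are exactly the good retained features with label $k$. This proves (b), with at most $\Delta\xi^{-2}$ exceptions.

A strong child of $k$ is missed only if it is outside $B_k$, is not good, or has another label. There are at most $\Delta(\xi^{-4}+\xi^{-2}+\ell)\le\varepsilon d_k$ such children. This proves (a), since $\varepsilon\ge1/M$.

Finally, the algorithm solves polynomially many convex quadratic problems and runs polynomially many link tests. ∎

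### A.4 Proof of Theorem 2

Put $\beta=M^{-c_1}$, $r=\beta^{c_1}$ and $\zeta=r^{c_1}$. Run Steps 1–3 of Algorithm 1 with accuracy $\zeta$ in place of $\varepsilon$, that is, with $10/\zeta$ in place of $M$. Below, $M$ keeps its original value. We work on the sample event of this run, whose tolerance is less than $\zeta^2$. Fix $k$, and write $t_i=z_{ik}$ and $u_i=F_k(t_i)$.

**The scores.** Let $Z=M^2|\widehat{\mathcal C}_k|^{1/2}$. Let $Y_i\in\mathbb R^G$ have entries $y_{jk}(\mathbf x_i)/Z$ for $j\in\widehat{\mathcal C}_k$, and zero elsewhere. Step 4 of the algorithm is as follows.

- Call data point $i$ *dense* if at least $r^2N$ of the $Y_{i'}$ lie within $3r$ of $Y_i$. Join two dense points when their vectors are within $6r$.
- Say that data point $p$ *separates* $i$ from $i'$ if no path from $i$ to $i'$ has all its vertices farther than $\sqrt r$ from $Y_p$. Let $D(i,i')$ be the fraction of data points that separate them.
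- Choose a dense $i_0$ for which $\overline D(i_0)=N^{-1}\sum_iD(i_0,i)$ is closest to $1/2$. Output $\widehat u_{ik}=D(i_0,i)$.

This takes polynomial time.

**Step 1: the data lie near a curve.** By Theorem 1 and the count of strong children, $d_k/M^4\le|\widehat{\mathcal C}_k|\le2d_k$. So by A3, the curve $\gamma(t)=(m_{jk}(t))_{j\le G}/Z$ satisfies

$$M^{-3}|F_k(t)-F_k(t')|\le|\gamma(t)-\gamma(t')|\le|t-t'|.\tag{7}$$

Compare $ZY_i$ with $Z\gamma(t_i)$ coordinatewise in $\|\cdot\|_N$. Theorem 1 has at most $2\zeta d_k$ exceptional coordinates. In each of these the difference is at most $M$, because $\mathbf a=0$ is feasible in (1) and so $\|y_{jk}\|_N\le2\|x_j\|_N+\zeta$. In the other coordinates the difference is at most $2\zeta$ for children of $k$, and zero otherwise. After translating $\gamma$,

$$N^{-1}\sum_i|Y_i-\gamma(t_i)|^2\le3M^2\zeta<r^4.$$

Call $i$ *clean* if $|Y_i-\gamma(t_i)|\le r$. Fewer than $r^2N$ points are not clean.

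Let $I=I_k(\beta)$. By (7) its length exceeds $r$, so we can split it into pieces with lengths in $[r/2,r]$. By A2(ii), each piece contains $t_i$ for at least $(\beta^br/2-\zeta-r^2)N\ge r^2N$ clean points. Hence every clean point with $t_i\in I$ is dense.

Every dense point is within $3r$ of a clean point. So it has a parameter $t_i^*$ with $|Y_i-\gamma(t_i^*)|\le4r$. Take $t_i^*=t_i$ if $i$ is clean, and put $u_i^*=F_k(t_i^*)$. By (7), $u^*$ changes by at most $14M^3r<\beta$ along an edge.

**Step 2: separation measures distance.** We claim that dense points $i,i'$ satisfy

$$D(i,i')\ge|u_i^*-u_{i'}^*|-5\beta,\tag{8}$$

and, if $t_i^*,t_{i'}^*\in I$,

$$D(i,i')\le|u_i^*-u_{i'}^*|+5\beta.\tag{9}$$

For (8), let $p$ be clean, with $u_p\in[2\beta,1-2\beta]$ lying between $u_i^*$ and $u_{i'}^*$. Any path from $i$ to $i'$ has a vertex $n$ with $|u_n^*-u_p|\le14M^3r$. Then $t_n^*\in I$, and A2(ii) gives $|t_n^*-t_p|\le14M^3r\beta^{-b}$. So

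$$|Y_n-Y_p|\le5r+14M^3r\beta^{-b}\le\sqrt r,$$

and $p$ separates $i$ from $i'$. Such points $p$ make up a fraction at least $|u_i^*-u_{i'}^*|-4\beta-\zeta-r^2$ of the data.

For (9), go from $i$ to $i'$ through one clean point in each piece of $I$, from the piece containing $t_i^*$ to the piece containing $t_{i'}^*$. Consecutive vertices are within $6r$, so this is a path. Its vertices are within $4r$ of the arc of $\gamma$ between $t_i^*$ and $t_{i'}^*$. If a clean $p$ separates $i$ from $i'$, then $\gamma(t_p)$ is within $\sqrt r+5r$ of this arc. By (7), $u_p$ is then within $\beta$ of the interval between $u_i^*$ and $u_{i'}^*$. Counting these points and the points that are not clean gives (9).

**Step 3: the chosen point is near an end.** All but at most $3\beta N$ points are clean with $t_i\in I$. So by (8), (9) and the sample event, any dense $i$ with $t_i^*\in I$ has

$$\overline D(i)=\int_0^1|u_i^*-u|\,du+O(\beta)=\tfrac12-u_i^*(1-u_i^*)+O(\beta).\tag{10}$$

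Some clean point has $u_i\in(\beta,2\beta)$. Hence $\overline D(i_0)=1/2+O(\beta)$. It follows that $u_{i_0}^*$ is within $O(\beta)$ of 0 or 1: this comes from (10) if $t_{i_0}^*\in I$, and from the definition of $I$ otherwise.

Suppose $u_{i_0}^*=O(\beta)$. By (8), $\widehat u_{ik}\ge u_i-O(\beta)$ for all but at most $3\beta N$ points. Both $\widehat u_{ik}$ and $u_i$ lie in $[0,1]$ and have average $1/2+O(\beta)$. Therefore

$$N^{-1}\sum_i|\widehat u_{ik}-u_i|=O(\beta)\le\varepsilon.$$

The other case gives the same bound with $1-u_i$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Put $\nu=M^{-4}$, $\beta=M^{-c_1}$ and $B=\sqrt s\,\beta^{-b}$. Apply Theorem 2 with accuracy $\nu^2/(sB^2)$, and write $u_k=F_k(z_k)$.

For $|T|\le s$, let $\mathcal F_T$ be the class of $B$-Lipschitz functions from $[0,1]^T$ to $[-B,B]$. It is closed under reflections of the coordinates, so we may ignore reflections. For each $j$ and $T$, compute

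$$J_j(T)=\min_{\phi\in\mathcal F_T}\|x_j-\phi(\widehat{\mathbf u}_T)\|_N$$

to accuracy $\nu$. This is a convex program in the $N$ fitted values, since Lipschitz values extend to a Lipschitz function.

Replacing $\widehat{\mathbf u}$ by $\mathbf u$ changes the objective by at most $\nu$. The class $\mathcal F_T$ has a $\nu$-net in the supremum norm whose log-size is $(MB/\nu)^{O(s)}$. By Bernstein's inequality and a union bound over $j$, $T$ and the net, sample and population norms on the net differ by at most $\nu$ with the stated probability. Since $\mathbb E[\mathbf e\mid\mathbf z]=0$, the objective is then uniformly within $4\nu$ of

$$\big(\|e_j\|^2+\|f_j(\mathbf z)-\phi(\mathbf u_T)\|^2\big)^{1/2}.\tag{11}$$

Suppose $T\supseteq S_j$. Clip each $z_k$ to $I_k(\beta)$ before applying $f_j$. This changes $f_j(\mathbf z)$ by $O(s\kappa^2\sqrt\beta)\le\nu^2$ in mean square. By A2(ii), the result is a $\beta^{-b}$-Lipschitz function of $\mathbf u_T$, and it lies in $\mathcal F_T$ after subtracting a constant. So the computed $J_j(T)$ lies in $[\|e_j\|-4\nu,\ \|e_j\|+6\nu]$.

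Suppose $T\not\supseteq S_j$. By A5, (11) and $\|e_j\|\le\kappa$,

$$J_j(T)\ge\|e_j\|+\tau^2/(3\kappa)-4\nu>\|e_j\|+16\nu.$$

Thus $S_j$ is the smallest $T$ whose value is within $10\nu$ of the minimum. Let $\widehat f_j$ be the fitted function for this $T$. Its value of (11) is at most $\|e_j\|+10\nu$. So its squared error is at most $20\kappa\nu+100\nu^2\le\varepsilon^2$. ∎

**Proof of Corollary 1.** Draw $N$ independent triples $(\mathbf x,\mathbf z,\widetilde{\mathbf z})$ from the coupling. The algorithm sees only the $\mathbf x_i$. With probability tending to one as $N\to\infty$, its output satisfies Theorem 2 for both models, or Theorem 3 under A5. So the numbers of factors agree, and some signed permutation matches the factors with sample error at most $2\varepsilon$. Under A5 it also matches the masks. There are finitely many signed permutations, so the law of large numbers gives one with population error at most $2\varepsilon$. ∎

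### A.6 Proof of Proposition 1

Let $\mathbf z\sim\mathcal N(0,(1-\rho)I+\rho\mathbf 1\mathbf 1^\top)$. For each pair $k<l$, take $\Delta$ copies of the feature $(z_k-z_l)/\sqrt2$. The main effects are $\pm t/\sqrt2$, and A1–A4 hold with the stated parameters.

The mean $\bar z=K^{-1}\sum_kz_k$ is independent of $\mathbf z-\bar z\mathbf 1$, which determines $\mathbf x$. Its standard deviation $\alpha=\kappa/(2\sqrt K)$ satisfies $\kappa\sqrt{\Delta/(8d)}\le\alpha\le1$.

Condition on all the vectors $\mathbf z_i-\bar z_i\mathbf 1$ and on any randomness of the estimator. This fixes its output. With probability $1-e^{-\Omega(N)}$, at least half of the data points have $|z_{i1}-\bar z_i|\le2$.

For such a point, the events $\bar z_i\in[\alpha,2\alpha]$ and $\bar z_i\in[-2\alpha,-\alpha]$ each have probability above $1/8$. They give values of $F_1(z_{i1})$ that differ by $\Omega(\alpha)$. So any fixed estimate errs by $\Omega(\alpha)$ with probability at least $1/8$, independently across these points. Apply Hoeffding's inequality, with a union bound over the $K$ output columns and their reflections. ∎

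### A.7 Discussion of the assumptions

**Gaussian factors.** By Gaussian concentration, an $L$-Lipschitz function $g$ of a standard normal vector satisfies $\mathbb E\exp\{(g-\mathbb Eg)^2/(4L^2)\}\le2$. This gives A2(i).

For unit variances, $t^2\le2\log(1/\beta)$ on $I_k(\beta)$. So if $|C_{kl}|\le\rho$, the marginal and pair densities in A2(ii) are at least $(2\pi)^{-1}\beta^{2/(1-\rho)}\ge\beta^{2+2/(1-\rho)}$.

**A decoder that satisfies A3 for every mask.** With these factors, take $f_j(\mathbf z)=\tanh(|S_j|^{-1/2}\sum_{k\in S_j}\pm z_k)$. The parents other than $k$ contribute a term that lies in $[-1,1]$ with probability $\Omega(1/\kappa)$. So $m_{jk}$ is monotone and

$$|m_{jk}'(t)|=\Omega\big(e^{-2|t|}/(\kappa\sqrt s)\big)=\Omega\big(F_k'(t)/(\kappa\sqrt s)\big).$$

Hence A3 holds with $\tau=\Omega(1/(\kappa\sqrt s))$. It still holds if only a constant fraction of each factor's children have this form and the rest are arbitrary 1-Lipschitz functions.

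**Random masks.** Let $G=K^2$ and $\eta\le\eta_k\le2\eta$, with $\eta=(\log^2K)/K$. Chernoff bounds give $s=O(K\eta)$, $\Delta=O(G\eta^2)$ and $\min_kd_k\ge G\eta/2$ with probability tending to one. The expected number of anchors is at most $2GK\eta(1-\eta)^{K-1}$, which tends to zero.
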